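# On exactly computing the analytic center of the solution set: a sharp bound on its denominators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a standard-form linear program with $n$ variables, integer data, and strictly feasible primal and dual problems. We prove that $n!$ times the analytic center of its solution set is a combination of basic solutions, feasible or not, with algebraic integer coefficients. For a totally unimodular matrix, $n!$ times the center is therefore a vector of algebraic integers, and no smaller positive integer multiplier works for all such problems. This yields an exact termination procedure for shrinking-neighborhood interior-point methods. For totally unimodular problems one can decide, in time polynomial in the input length and $d$, whether the primal center has algebraic degree at most $d$, and if so compute it exactly. For other matrices a common denominator of the basic solutions must be supplied, and its length enters the running time.

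## 1 Introduction

When a linear program has many solutions, the analytic center of the solution set is a natural one to ask for. It is the limit of the central path [14], and it keeps away from the relative boundary of the solution set. This paper is about obtaining it exactly.

González-Lima, Tapia, and Potra [6] designed the Long-Step Shrinking-Neighborhood (LSSN) algorithm to approximate this point. Following a criterion of Zhang and Tapia [18], it drives both the duality gap and the radius of a neighborhood of the central path to zero. For integer data of bit length $L$, Corollary 5.1 of [6] counts the iterations that a modified version needs to reach the gap $2^{-2L}$. That tolerance comes from the theory of vertex solutions, whose denominators are bounded by Cramer's rule. What takes the place of Cramer's rule for the analytic center, and can the shrinking be stopped with an exact answer?

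The finite termination procedures of Ye [17] and Mehrotra and Ye [15] return a rational point in the relative interior of the optimal face. The center itself is usually irrational. It is a critical point of a product of affine functions, and such critical points are real (Varchenko [16]). De Loera, Sturmfels, and Vinzant [4] express the associated algebraic degrees by matroid invariants. Abrams and Kenyon [1], for networks, and Lutz [12], for rational hyperplane arrangements, show that the critical points generate totally real number fields. Valuations of critical points have also been studied tropically [2, 3], over fields in which every nonzero integer has valuation zero.

These results do not bound denominators. The bounds we know of come from general elimination theory, such as the arithmetic Bézout inequality [10]. They allow exponentially many digits, even for a rational center of a network problem. Section 6.3 shows that bounds depending only on the monomials and coefficient sizes of the equations cannot avoid this.

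In this work we prove, under the assumptions of [6] and for integer data, that the primal center satisfies
$$n!\,x^*=\sum_\xi\lambda_\xi\,\xi,\qquad \sum_\xi\lambda_\xi=n!,$$
where $\xi$ ranges over all basic solutions and the $\lambda_\xi$ are algebraic integers. The same holds for the dual center, and there is a companion result for reciprocals with the factor $(n-1)!$. For totally unimodular matrices this is an analogue for centers of the Hoffman–Kruskal theorem for vertices [8]. Both factorials are optimal, already for shortest path problems. In the totally unimodular case the bound on the length of the denominator drops from exponential to $O(n\log n)$ bits, and rationality of $x^*$ becomes decidable in polynomial time.

Section 2 fixes the notation and Section 3 describes the termination algorithm. The integrality theorem is proved in Section 4, and the algorithm is analyzed in Section 5. Section 6 establishes sharpness and gives examples. Section 7 contains closing remarks.

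## 2 Preliminaries and Notation

We consider the problem
$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,\tag{1}$$
where $A\in\mathbf Z^{m\times n}$, $b\in\mathbf Z^m$, and $c\in\mathbf Z^n$ have total bit length $L$. The dual constraints are $A^Ty+z=c$, $z\ge0$. We write $e$ for the vector of ones, $X=\mathrm{diag}(x)$, and $U=\mathrm{diag}(u)$. As in [6], we assume throughout:

(A1) Some $x>0$ satisfies $Ax=b$.

(A2) Some $(y,z)$ with $z>0$ satisfies $A^Ty+z=c$.

(A3) $A$ has rank $m$.

The solution set is then nonempty and bounded. Let $B$ be the set of indices for which $x_i>0$ in some solution. Its complement $N$ is the set of indices for which $z_i>0$ in some solution. The analytic center $(x^*,y^*,z^*)$ maximizes $\prod_{i\in B}x_i\prod_{i\in N}z_i$ over the solution set. We exclude the trivial case $B=\emptyset$, in which $x^*=0$. The *degree* of $x^*$ is $[\mathbf Q(x^*):\mathbf Q]$.

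A shrinking-neighborhood method produces strictly feasible points satisfying
$$\|Xz/\mu-e\|_2\le\beta\tag{2}$$
for positive values of $\mu$ and $\beta$ that tend to zero.

A *basic solution* is a solution of $Ax=b$ supported on a basis of $A$. A *dual basic solution* is a vector $z=c-A^Ty$ that vanishes on a basis. Neither is required to be nonnegative. We use two integer parameters.

- $\Gamma\ge2$ bounds the absolute values of all subdeterminants of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$. We take $\Gamma=2^{O(L)}$. Nonzero components of primal and dual basic solutions have absolute value in $[1/\Gamma,\Gamma]$.
- $\Delta\ge1$ is a common denominator of the basic solutions. If $A$ is totally unimodular we take $\Delta=1$. The least common multiple of the nonzero $m\times m$ subdeterminants of $A$ always works.

Let $K$ be a field of characteristic zero and $\mathcal L$ an affine subspace of $K^\nu$. A point $\xi\in\mathcal L$ is *basic* if no other point of $\mathcal L$ has its support contained in that of $\xi$. Equivalently, its support is minimal under inclusion. A point $u\in\mathcal L$ with no zero component is *critical* if
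$$\sum_{i=1}^{\nu}\frac{\xi_i}{u_i}=\nu\qquad\text{for all }\xi\in\mathcal L.\tag{3}$$

Over the reals, (3) says that $u$ is a stationary point of $\sum_i\ln|u_i|$ on $\mathcal L$. Hence $x_B^*$ and $z_N^*$ are critical points of
$$\mathcal L_x=\{u:A_Bu=b\},\qquad \mathcal L_z=\{z_N: z=c-A^Ty,\ z_B=0\},$$
respectively. These subspaces are defined over $\mathbf Q$. Over any extension field, their basic points, padded with zeros, are the basic solutions vanishing on $N$ and the dual basic solutions vanishing on $B$.

Finally, recall that a non-archimedean absolute value is multiplicative and satisfies $|a+a'|\le\max(|a|,|a'|)$. In particular $|k|\le1$ for every integer $k$. An element of a number field is an algebraic integer if and only if all its non-archimedean absolute values are at most one.

## 3 Algorithm

The algorithm approximates $x^*$, clears its denominator, and recognizes the resulting algebraic integers. Recognition relies on the following result of [9]. Its last clause follows, after enlarging $c_0$, from Mahler's root separation bound [13].

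**Lemma 3.1 (Kannan–Lenstra–Lovász)** *There are an absolute constant $c_0\ge2$ and an algorithm that takes integers $d\ge1$, $H\ge2$ and a rational number $\bar\alpha$, and runs in time polynomial in $d$, $\log H$, and the length of $\bar\alpha$, with the following property. Suppose that the primitive minimal polynomial of $\alpha$ has degree at most $d$ and coefficients of absolute value at most $H$, and that*
$$|\bar\alpha-\alpha|\le2^{-c_0(d^2+d\log_2H)}.$$
*Then the algorithm returns this polynomial, and $\alpha$ is its root nearest to $\bar\alpha$.*

To use the lemma one needs a value of $H$ in advance. Section 4 justifies the one chosen below.

**Algorithm 3.1 (Exact termination)** Given a degree bound $d$, set
$$D=n!\,\Delta,\qquad H=(1+D\Gamma)^d,\qquad s=\lceil\log_2(D\Gamma)+c_0(d^2+d\log_2H)\rceil.$$

(1) *Shrink the neighborhoods.* Find a strictly feasible point satisfying (2) with
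$$\beta+\mu\le\frac1{50n^4\Gamma^3}.\tag{4}$$

(2) *Identify the face.* Set $\hat B=\{i:x_i>z_i\}$ and $u=x_{\hat B}$.

(3) *Take Newton steps on the face.* Repeat $\lceil\log_2s\rceil$ times:

&nbsp;&nbsp;&nbsp;(3.1) Let $u^+$ minimize $\|U^{-1}w-2e\|_2$ subject to $A_{\hat B}w=b$.

&nbsp;&nbsp;&nbsp;(3.2) Round each component of $u^+$ to the nearest multiple of $2^{-s}/(n^2\Gamma)$, and call the result $u$.

(4) *Recognize the components.* For each $i\in\hat B$ apply Lemma 3.1 to $Du_i$. Reject unless the output is a monic irreducible polynomial with a real root and within the bounds $d$ and $H$. Let $\hat\alpha_i$ be its real root nearest to $Du_i$.

(5) *Verify.* Reject if the $\hat\alpha_i$ generate a field of degree greater than $d$. Otherwise put $\hat u=\hat\alpha/D$. If
$$\hat u>0,\qquad A_{\hat B}\hat u=b,\qquad \hat U^{-1}e\in\mathrm{range}(A_{\hat B}^T),\tag{5}$$
return $\hat u$ padded with zeros. If not, reject.

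For $d=1$, step (4) can be replaced by rounding $Du_i$ to the nearest integer.

Step (1) can be performed by the Modified LSSN algorithm. With the parameter choices of [6, Theorem 5.2(ii)], both $\mu$ and $\beta$ decrease geometrically. From an initial gap of at most $2^{2L}$, condition (4) is met after $O(L)$ neighborhoods, which is the order already allowed for in [6, Corollary 5.1].

## 4 Integrality Properties

In this section we compare the center with the basic solutions under every absolute value of the field it generates. We begin with the ordinary absolute value. The facts in the first proposition are known (see [1, 12, 16]), and we include a short proof.

**Proposition 4.1** *Let $\mathcal L\subseteq\mathbf C^\nu$ be an affine subspace defined over $\mathbf Q$. Its critical points are real and algebraic, and each orthant contains at most one. Every critical point is a convex combination of basic points, and its Galois conjugates are critical points.*

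**Proof.** Let $u$ be critical. Taking $\xi=\bar u$ in (3) gives $\nu$ numbers of modulus one with sum $\nu$, so $\bar u=u$.

If $u'$ is a critical point in the same orthant, then $\sum_i(u_i/u_i'+u_i'/u_i)=2\nu$, which forces $u'=u$. Thus there are finitely many critical points. The automorphisms of $\mathbf C$ permute them, so they are algebraic.

By (3), the real points of $\mathcal L$ in the closed orthant of $u$ form a bounded polyhedron. It contains $u$, and its vertices are basic. $\square$

A non-archimedean absolute value offers no such convexity. Instead we rescale the critical point to $e$ and delete coordinates inductively. After a deletion $e$ need not be critical, so the next lemma carries along a function $\varphi$ that measures the failure of (3). In this lemma and in Proposition 4.2, $|\cdot|$ is a non-archimedean absolute value on a field $K$ of characteristic zero.

**Lemma 4.1** *Let $0\le t\le\nu$ be integers and let $\mathcal L\subseteq K^t$ be an affine subspace containing $e$. Put*
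$$\varphi(\xi)=\nu-e^T\xi,\qquad P_t=|\nu(\nu-1)\cdots(\nu-t+1)|,\qquad P_0=1.$$
*For every affine function $\ell$ on $\mathcal L$ with $|\ell(e)|\le1$, some basic point $\xi$ satisfies*
$$\max(|\ell(\xi)|,|\varphi(\xi)|)\ge|\ell(e)|\,P_t.\tag{6}$$

**Proof.** Note that $P_0\ge P_1\ge\dots\ge P_\nu>0$. We fix $\nu$ and use induction on $t$. For $t=0$ the only point is $e$, and it satisfies (6).

Let $t\ge1$. If $0\in\mathcal L$, then $0$ is basic and $|\varphi(0)|=P_1$, so (6) holds. Assume that $0\notin\mathcal L$, and let $\mathcal V$ be the linear span of $\mathcal L$. There is a linear form $h$ on $\mathcal V$ such that $\mathcal L=\{g\in\mathcal V:h(g)=1\}$. The functions $\ell$ and $\varphi$ extend uniquely from $\mathcal L$ to linear forms on $\mathcal V$, and the extension of $\varphi$ is
$$\varphi(g)=\nu h(g)-e^Tg.\tag{7}$$

Take a $t\times r$ matrix whose columns form a basis of $\mathcal V$. Choose $r$ rows whose determinant has the largest absolute value, and multiply on the right by the inverse of that submatrix. The new columns $g^1,\dots,g^r$ form an identity matrix on the chosen rows. By Cramer's rule all their entries have absolute value at most one.

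The vectors $e$ and $g^1+\dots+g^r$ lie in $\mathcal V$ and agree on the chosen rows, so they are equal. Therefore one of the columns, call it $g$, satisfies
$$|\ell(g)|\ge|\ell(e)|,\qquad |g_k|\le1\ \text{ for all }k.\tag{8}$$
Let $S$ be the support of $g$. A vector of $\mathcal V$ supported in $S$ vanishes on the $r-1$ chosen rows where $g$ does, so it is a multiple of $g$. We consider two cases.

(i) Suppose that $h(g)\ne0$. Then $\xi=g/h(g)$ is a basic point. From (8), $|\ell(e)|\le1$, and (7) we obtain
$$\max(|\ell(g)|,|\varphi(g)|)\ \ge\ |\ell(e)|\max(1,|\varphi(g)|)\ \ge\ |\ell(e)|\,|\nu h(g)|.$$
Dividing by $|h(g)|$ gives (6), since $|\nu|=P_1\ge P_t$.

(ii) Suppose that $h(g)=0$. Deleting the coordinates in $S$ maps $\mathcal L$ onto an affine subspace $\mathcal L'\subseteq K^{t'}$ that contains $e$, with $t'<t$. Put $\varphi'(\xi')=\nu-e^T\xi'$, so that $\varphi'(e)=\nu-t'$. The induction hypothesis, with $\varphi'$ also in the role of $\ell$, gives a basic point $\xi'$ of $\mathcal L'$ such that
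$$|\varphi'(\xi')|\ge|\nu-t'|\,P_{t'}=P_{t'+1}\ge P_t.\tag{9}$$

The points of $\mathcal L$ that map to $\xi'$ form a line with direction $g$. For $k\in S$, let $\xi^k$ be the point of this line whose $k$th component is zero. This point is basic. Indeed, a point of $\mathcal L$ with support contained in that of $\xi^k$ must map to $\xi'$ and have $k$th component zero.

Fix $i\in S$. We have
$$\varphi'(\xi')=\varphi(\xi^i)+\sum_{k\in S}\xi^i_k .$$
If $|\varphi(\xi^i)|\ge P_t$, then $\xi^i$ satisfies (6). Otherwise (9) implies that $|\xi_k^i|\ge P_t$ for some $k\in S$. Since $\xi^i-\xi^k=(\xi^i_k/g_k)\,g$, it follows from (8) that
$$|\ell(\xi^i)-\ell(\xi^k)|\ge P_t\,|\ell(e)|.$$
Hence $\xi^i$ or $\xi^k$ satisfies (6). $\square$

The lemma gives a non-archimedean counterpart of the convex hull property in Proposition 4.1. Applying it to a polar subspace gives a lower bound as well.

**Proposition 4.2** *Let $u$ be a critical point of an affine subspace $\mathcal L\subseteq K^\nu$, where $\nu\geq1$.*

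*(i) For every affine function $\ell$ on $\mathcal L$, some basic point $\xi$ satisfies $|\nu!\,\ell(u)|\le|\ell(\xi)|$.*

*(ii) For every $j$, some basic point $\xi$ with $\xi_j\ne0$ satisfies $|(\nu-1)!/u_j|\le|1/\xi_j|$.*

**Proof.** (i) We may assume that $\ell(u)\neq0$, and then that $\ell(u)=1$. Dividing the $i$th coordinate by $u_i$ preserves basic points and moves $u$ to $e$. By (3), the function $\varphi$ of Lemma 4.1 with $t=\nu$ then vanishes on $\mathcal L$. So (6) reads $|\ell(\xi)|\ge|\nu!|$.

(ii) Define
$$\mathcal L^\circ=\{\eta\in K^\nu:\eta^T\xi=1\text{ for all }\xi\in\mathcal L\},\qquad u^\circ=U^{-1}e/\nu.$$
By (3), $u^\circ\in\mathcal L^\circ$. It is critical there, because $\sum_i\eta_i/u_i^\circ=\nu\,\eta^Tu=\nu$ for all $\eta\in\mathcal L^\circ$. Part (i) gives a basic point $\eta$ of $\mathcal L^\circ$ with
$$|\eta_j|\ge|\nu!\,u_j^\circ|=|(\nu-1)!/u_j|>0.$$

Let $T$ be the support of $\eta$ with $j$ removed. The projection of $\mathcal L$ onto the coordinates in $T$ contains the origin. If it did not, some linear form would equal one on that projection, giving a point of $\mathcal L^\circ$ supported in $T$, although $\eta$ is basic.

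Among the points of $\mathcal L$ vanishing on $T$, choose $\xi$ with minimal support. Then $\xi$ is basic and $1=\eta^T\xi=\eta_j\xi_j$. $\square$

The basic point in Proposition 4.2 depends on the absolute value. Combining all absolute values gives the main result.

**Theorem 4.1** *Let (1) have integer data and satisfy (A1)–(A3). Let $\nu\le n$ be the number of indices in $B$, let $\Xi$ be the set of basic solutions vanishing on $N$, and let $\mathcal O$ be the ring of algebraic integers of $\mathbf Q(x^*)$.*

*(i) There are $\lambda_\xi\in\mathcal O$ such that*
$$\nu!\,x^*=\sum_{\xi\in\Xi}\lambda_\xi\,\xi,\qquad\sum_{\xi\in\Xi}\lambda_\xi=\nu!.$$

*(ii) For $j\in B$, the number $(\nu-1)!/x_j^*$ is an $\mathcal O$-linear combination of the numbers $1/\xi_j$ with $\xi\in\Xi$ and $\xi_j\ne0$.*

*The same statements hold for $z^*$ and the dual basic solutions, with $B$ and $N$ interchanged.*

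**Proof.** By Proposition 4.1, $K=\mathbf Q(x^*)$ is a number field. Put $u=x_B^*$.

(i) The vectors $(1,\xi_B)$, $\xi\in\Xi$, generate a lattice in $\mathbf Q^{1+\nu}$. Take a basis $\omega_1,\dots,\omega_r$ of this lattice and extend it to a basis of $\mathbf Q^{1+\nu}$. Let $\ell_a$ be the corresponding coordinate functions. For $\xi\in\Xi$, the number $\ell_a(1,\xi_B)$ is an integer if $a\le r$ and is zero if $a>r$.

Apply Proposition 4.2(i) to $\mathcal L_x$, for every non-archimedean absolute value of $K$. It shows that $\nu!\,\ell_a(1,u)\in\mathcal O$ for $a\le r$, and that $\ell_a(1,u)=0$ for $a>r$. Thus $\nu!\,(1,u)$ is an $\mathcal O$-linear combination of $\omega_1,\dots,\omega_r$, and hence of the vectors $(1,\xi_B)$.

(ii) The numbers $1/\xi_j$ generate an additive group $q\mathbf Z$ with $q$ rational and nonzero. By Proposition 4.2(ii), every non-archimedean absolute value of $(\nu-1)!/(qx_j^*)$ is at most one. So $(\nu-1)!/x_j^*\in q\mathcal O$.

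For $z^*$ use $\mathcal L_z$ in place of $\mathcal L_x$. The case $N=\emptyset$ is trivial. $\square$

**Corollary 4.1** *Under the same assumptions, let $D=n!\,\Delta$. Each $Dx_j^*$ is an algebraic integer with all its conjugates in $[-D\Gamma,D\Gamma]$. If its degree is at most $d$, the coefficients of its minimal polynomial have absolute value at most $(1+D\Gamma)^d$. If $A$ is totally unimodular, all components of $n!\,(x^*,y^*,z^*)$ are algebraic integers.*

**Proof.** Integrality follows from Theorem 4.1, since $\nu!$ divides $n!$. Proposition 4.1 bounds the conjugates, and therefore their elementary symmetric functions. If $A$ is totally unimodular, the primal and dual basic solutions are integral. Moreover $y^*=A_J^{-T}(c_J-z_J^*)$ for any basis $J$, and $A_J^{-1}$ is integral. $\square$

In particular, a rational component of $x^*$ is an integer multiple of $1/D$, however large the degrees of the other components may be.

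## 5 Complexity Bound

We now show that steps (1)–(3) of Algorithm 3.1 deliver the accuracy required in step (4). The two lemmas use standard interior-point estimates. The first is a quantitative form of the Zhang–Tapia criterion [18].

Every positive component of $x^*$ or $z^*$ is at least $1/(n\Gamma)$. To see this, insert in (3) a vertex of the optimal face at which that component is positive. For $u\in\mathbf R^B$ we write $\varepsilon(u)=\|(X_B^*)^{-1}u-e\|_2$.

**Lemma 5.1** *If a strictly feasible point satisfies (2) and (4), then $B=\{i:x_i>z_i\}$ and $\varepsilon(x_B)\le1/8$.*

**Proof.** Put $v=Xz/\mu$, so that $2/3\le v_i\le4/3$. From $(x-x^*)^T(z-z^*)=0$ we get $x^Tz^*+z^Tx^*=x^Tz\le4n\mu/3$. Together with $x_iz_i\ge2\mu/3$, this gives
$$\|x_N\|_1+\|z_B\|_1\le2n^2\Gamma\mu,\qquad x_B\ge\frac{x_B^*}{2n},\qquad z_N\ge\frac{z_N^*}{2n}.\tag{10}$$
Since $2n^2\Gamma\mu<1/(2n^2\Gamma)$ by (4), the first assertion follows.

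Let $\delta=x_B-x_B^*$. The system $A_Br=A_Nx_N$ is consistent, because $-\delta$ solves it. Cramer's rule, applied to a maximal nonsingular submatrix of $A_B$, gives a solution with $\|r\|_\infty\le\Gamma\|x_N\|_1$. Then $\delta+r\in\ker A_B$. Both $(X_B^*)^{-1}e$ and $z_B=A_B^T(y^*-y)$ are orthogonal to this kernel, so
$$\sum_{i\in B}(\delta_i+r_i)\Big(\frac1{x_i^*}-\frac{v_i}{x_i}\Big)=0.\tag{11}$$

For $i\in B$ define
$$a_i=\frac{\delta_i}{\sqrt{x_ix_i^*}},\qquad p_i=\frac{r_i}{\sqrt{x_ix_i^*}},\qquad q_i=\frac{(v_i-1)x_i^*}{\sqrt{x_ix_i^*}}.$$
Equation (11) says that $(a+p)^T(a-q)=0$, or equivalently $\|a-(q-p)/2\|_2=\|p+q\|_2/2$. By (10) we have $\sqrt{x_ix_i^*}\ge x_i^*/\sqrt{2n}$, and therefore
$$\|a\|_2\le\|p\|_2+\|q\|_2\le2\sqrt2\,n^4\Gamma^3\mu+\sqrt{2n}\,\beta\le\frac3{50}<\frac1{16}.$$

Finally put $\tau_i=\sqrt{x_i/x_i^*}$. Then $a_i=\tau_i-1/\tau_i$, so $\tau_i\le2$. Since $x_i/x_i^*-1=\tau_ia_i$, we obtain $\varepsilon(x_B)\le1/8$. $\square$

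The second lemma is the familiar quadratic convergence of Newton's method for the logarithmic barrier (see [5]), in a form that tolerates rounding.

**Lemma 5.2** *If step (3) starts with $\hat B=B$ and $\varepsilon(u)\le1/8$, then it ends with $\varepsilon(u)\le2^{-s}$.*

**Proof.** Let $\varepsilon=\varepsilon(u)\le1/8$ and $g=u^+-x_B^*\in\ker A_B$. The vectors $U^{-2}(2u-u^+)$ and $(X_B^*)^{-1}e$ are both orthogonal to $g$. Subtracting these two relations gives
$$\|U^{-1}g\|_2^2=-\sum_{i\in B}\frac{g_i}{u_i}\cdot\frac{(u_i-x_i^*)^2}{u_ix_i^*}\le\|U^{-1}g\|_2\,\frac{\varepsilon^2}{1-\varepsilon}.$$
Hence $\varepsilon(u^+)\le(1+\varepsilon)\varepsilon^2/(1-\varepsilon)\le2\varepsilon^2$.

Rounding adds at most $2^{-s}/2$. The successive errors therefore satisfy $\varepsilon_{k+1}\le\max(4\varepsilon_k^2,2^{-s})$. As $s\ge3$, induction gives $\varepsilon_k\le\max(2^{-2^k}/4,\,2^{-s})$. $\square$

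**Theorem 5.1** *Let (1) have integer data and satisfy (A1)–(A3), and let $\Delta$ be given. Algorithm 3.1 returns $x^*$ exactly if $x^*$ has degree at most $d$, and rejects otherwise. After step (1) it takes*
$$O\big(\log d+\log\log(n!\,\Delta\Gamma)\big)$$
*Newton steps. Steps (2)–(5) run in time polynomial in $L$, $d$, $\log\Delta$, and the length of the point supplied by step (1), taken to be rational.*

**Proof.** By Lemmas 5.1 and 5.2, $\hat B=B$ and $|Du_i-Dx_i^*|\le D\Gamma2^{-s}$ for $i\in B$. If $x^*$ has degree at most $d$, then Corollary 4.1 shows that Lemma 3.1 applies to each $Dx_i^*$. Thus $\hat u=x_B^*$, and all tests are passed.

Conversely, a vector satisfying (5) is a positive critical point of $\mathcal L_x$. By Proposition 4.1 it equals $x_B^*$, and step (5) has checked its degree.

The count of Newton steps follows from $s=O(d^2\log(D\Gamma))$. Steps (3) and (4) involve only numbers of polynomial length, so it remains to implement step (5).

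Polynomials over $\mathbf Q$ and over number fields can be factored in polynomial time [9, 11]. Consequently, given two real algebraic numbers, one can compute in polynomial time the minimal polynomial of their sum. One can also express one as a polynomial in the other whenever this is possible.

Start with $\theta=0$. For each $i\in B$, replace $\theta$ by a number of largest degree among $\theta+k\hat\alpha_i$, $1\le k\le d^2$, and reject if this degree exceeds $d$. The usual proof of the primitive element theorem excludes at most $(d-1)^2$ nonzero values of $k$, so the new number generates $\mathbf Q(\theta,\hat\alpha_i)$. Every number formed is an algebraic integer of degree at most $d^2$, with conjugates bounded by $nd^2(1+H)$. All lengths therefore stay polynomial. Finally, express the $\hat\alpha_i$ in terms of the last $\theta$ and check (5) in $\mathbf Q(\theta)$. $\square$

**Corollary 5.1** *For problems (1) with integer data that satisfy (A1)–(A3) and have a totally unimodular matrix, one can decide in time polynomial in $L$ and $d$ whether $x^*$ has degree at most $d$, and if so compute it exactly. In particular, rationality of $x^*$ is decidable in polynomial time. The same holds for any class of integer problems satisfying (A1)–(A3) for which some $\Delta$ is computable in polynomial time.*

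**Proof.** We need only obtain $B$ and a point with $\varepsilon(u)\le1/8$ in polynomial time in the bit model. The set $B$ is found by solving $n+1$ linear programs. On the polytope $\{u:A_Bu=b,\ u\ge e/(2n\Gamma)\}$, the concave function $f(u)=\sum_i\ln u_i$ satisfies
$$f(x_B^*)-f(u)\ge\|u-x_B^*\|_2^2/(2\Gamma^2).$$
It therefore suffices to maximize $f$ to within $1/(128n^2\Gamma^4)$. The ellipsoid method does this in polynomial time [7]. $\square$

For totally unimodular problems, exact termination costs $O(\log(dL))$ Newton steps beyond step (1).

## 6 Sharpness and Examples

### 6.1 The factorials are optimal

A *unit flow problem* asks for one unit of flow from a source to a sink in an acyclic network, each of whose $n$ arcs lies on a source–sink path. With integer costs, this is the shortest path linear program. After one row of the incidence matrix is deleted, it satisfies (A1)–(A3).

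Its basic solutions have components in $\{0,\pm1\}$. By Theorem 4.1, both $n!\,x_j^*$ and $(n-1)!/x_j^*$ are algebraic integers whenever $x_j^*>0$. For instance, a positive rational component has denominator dividing $n!$ and numerator dividing $(n-1)!$.

**Theorem 6.1** *Consider the unit flow problems with $n$ arcs and $c=0$, and let $M$ be a positive integer.*

*(i) $Mx_j^*$ is an algebraic integer for all these problems and all $j$ if and only if $n!$ divides $M$.*

*(ii) $M/x_j^*$ is an algebraic integer for all these problems and all $j$ if and only if $(n-1)!$ divides $M$.*

*(iii) For all large $n$, one of these problems has a rational center with a component whose denominator is at least $n^{n/12}$.*

**Proof.** Sufficiency in (i) and (ii) was just noted. For the rest, let $J\subseteq\{2,\dots,n\}$. Start with arc 1, and add arcs $k=2,\dots,n$ in turn. If $k\in J$, arc $k$ goes from the source to the current sink. If $k\notin J$, it goes from the current sink to a new sink.

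An addition of the second kind does not change the center on the old arcs. After an addition of the first kind, suppose that the old arcs carry a total flow $\theta$. The best value of $\sum_i\ln x_i$ is then $(k-1)\ln\theta+\ln(1-\theta)$ plus a constant, so the old center is multiplied by $\theta=(k-1)/k$. Hence $x^*$ is rational and
$$x_1^*=\prod_{k\in J}\frac{k-1}{k}.\tag{12}$$

Let $p$ be a prime. If $J$ consists of the multiples of $p$, the denominator of (12) contains the same power of $p$ as $n!$. If $J$ consists of the numbers congruent to $1$ modulo $p$, the numerator contains the same power of $p$ as $(n-1)!$. This proves (i) and (ii).

For (iii), select each prime in $(\sqrt n,n]$ independently with probability $1/2$. Let $J$ consist of those $k$ that have a selected prime factor while $k-1$ has none. An integer up to $n$ has at most one prime factor above $\sqrt n$. By Mertens' theorem, the number of those that have one is
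$$\sum_{\sqrt n<p\le n}\lfloor n/p\rfloor=(\ln2+o(1))\,n.$$
Each of them lies in $J$ with probability at least $1/4$. Since $(\ln2)/4>1/6$, for large $n$ some selection gives $J$ at least $n/6$ elements. No selected prime cancels in (12), so the denominator is at least $(\sqrt n)^{n/6}$. $\square$

Thus $\Theta(n\log n)$ is the exact order of the worst-case length of a denominator in the totally unimodular case.

### 6.2 Irrational centers

Two networks studied in [1] illustrate the irrational case. For the five-arc Wheatstone bridge with $c=0$, the components of the center are $(5\pm\sqrt5)/10$ and $1/\sqrt5$. Five times each of them is an algebraic integer, and so is each reciprocal.

Section 2.4 of [1] concerns tilings of the unit square by twelve rectangles of equal area. The widths of the tiles form the center of a unit flow problem with twelve arcs. The authors report a polynomial of degree twelve for one width:
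$$1270080000000\,t^{12}-5554584000000\,t^{11}+\dots+551124.$$
Its extreme coefficients factor as
$$1270080000000=2^{12}\,3^4\,5^7\,7^2,\qquad 551124=2^2\,3^9\,7.$$
Theorem 4.1 accounts for the absence of large primes, since the width is a unit at every prime above twelve. The sum of the roots is $11021/2520$, whose denominator divides $12!$.

### 6.3 The role of the hypotheses

Infeasible basic solutions cannot be omitted from the definition of $\Delta$. Take $c=0$ and the constraints $x_1+x_2=1$, $x_3-qx_1=1$, with $q$ a positive integer. Both vertices are integral. However, $x_1^*$ is a root of $3qt^2-2(q-1)t-1$, which is irreducible because $q^2+q+1$ is not a square. The norm of $x_1^*$ is $-1/(3q)$. So $Mx_1^*$ is an algebraic integer only if $3q$ divides $M^2$.

The theorem also fails if some logarithms in the barrier change sign. Put $\phi(a,v)=\ln|a+v|-\ln|a-v|$ and $u_0=-1/2$, and consider
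$$\Phi(u,v)=\sum_{k=1}^r\big[\phi(u_{k-1},v_k)-\phi(u_{k-1}+1,v_k)-\phi(u_k,v_k)\big].$$
This is a signed sum of $6r$ logarithms of affine functions with bounded coefficients. At $v=0$ the derivatives with respect to $u$ vanish, and
$$\frac{\partial\Phi}{\partial v_k}=2\Big(\frac1{u_{k-1}}-\frac1{u_{k-1}+1}-\frac1{u_k}\Big).$$
The recursion $u_k=u_{k-1}(u_{k-1}+1)$ therefore defines a rational stationary point. It is nondegenerate, because the $uu$ block of the Hessian vanishes and the $uv$ block is triangular with nonzero diagonal. All $u_k$ lie in $(-1,0)$, yet $u_r$ has denominator $2^{2^r}$. Any bound that ignores the signs must thus allow exponentially many digits.

## 7 Conclusions

For integer data satisfying (A1)–(A3), passing from the basic solutions to the analytic center costs at most a factor $n!$ in the denominator, and this factor cannot be reduced. The bound turns a shrinking-neighborhood method into an exact one. For a totally unimodular problem with a rational center, it suffices to take $O(\log L)$ Newton steps after reaching (4), multiply by $n!$, and round.

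Two limitations remain. First, the running time depends on the degree bound $d$, and the number of critical points can be exponential [4]. We do not claim a bound polynomial in $L$ alone for arbitrary centers. Second, for a general matrix $\log\Delta$ need not be polynomial in $L$. Theorem 4.1 still shows that every prime in the numerator or denominator of a positive rational component is at most $\max(n,\Gamma)$, but it gives no polynomial bound on how many such primes occur. Whether the rational centers of arbitrary integer linear programming data always have polynomial length is left open.
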